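# A Short Proof of the Discretization Bound for Probabilistic Safety Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

When safety is modeled by a Gaussian process, a continuous path can only be tested at finitely many points. Zimmer, Driess, Meister and Nguyen-Tuong bounded the risk that a path passes $m$ such tests and is nevertheless unsafe at one further point. They gave an explicit step size for a precision $\epsilon$ and the rate $\mathcal O(m^{-1/(1+\kappa)})$ for every $\kappa>0$. In this paper, we derive both results from one observation: the risk is a *Lipschitz function* of the further point and vanishes at the tested points. The proof needs no truncation, recovers the original constants and gives the rate $\mathcal O(1/m)$. For the adaptive algorithm itself, a telescoping sum bounds the risk by $1/(m-1)$.

## 1 Introduction

Robot path planning and safe design of experiments often rely on a safety cost function learned from data. A candidate path is then judged by the probability that this function is positive on a finite set of points. The question arises how many points are needed before one more would hardly change the answer.

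The main theoretical result of [Zimmer et al., 2020], their Theorem 2 with its consequence Theorem 3, answers this question. It divides the precision into three error budgets, which determine a small threshold $\delta$, a large threshold $\gamma$ and a Gaussian quantile $\alpha$. The last two grow as the precision increases, and the resulting rate falls short of $1/m$.

In this paper, we bound the *slope* of the risk instead of its value. Moving the test point slightly has the same effect as keeping it fixed and moving the safety threshold by a small independent amount. To first order, the risk then changes by at most this amount times the Gaussian density at zero. No thresholds, tail estimates or error budgets enter this argument. The original parameters appear only afterwards, when we check that our inequality implies the published statement.

Section 2 discusses earlier work. Sections 3 and 4 fix the model and the algorithm. Section 5 states the results, with Theorems 2 and 3 numbered as in [Zimmer et al., 2020], and Section 6 concludes. Appendix A contains the proofs, and Appendix B treats side questions about the constants.

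## 2 Related Work

Equidistant safety evaluation is used in [Zimmer et al., 2018]. The adaptive scheme, the risk studied here and its monotonicity in $m$ are due to [Zimmer et al., 2020]. Our comparison rests on the main text of that paper; we have not consulted its supplement, and we use none of its lemmas. We know of no later proof of its theorems. The follow-up [Tebbe et al., 2024] bounds a different quantity, the probability that a trajectory is unsafe, by the Borell–TIS inequality.

Our slope estimate is closest to the theory of level crossings [Rice, 1945, Leadbetter and Cryer, 1965]. Expressing a sign change over a short interval as a density times a conditional increment is the classical idea behind Rice's formula, and Gaussian regression is a standard tool there; see [Kratz, 2006] for a survey. We borrow this idea but not the formula. In particular, we count no crossings, need no regularity of sample paths and allow the variance to vanish. Sign changes missed by a grid are analyzed through dyadic refinement in [Mischaikow and Wanner, 2007] and [Seyb, 2026]. The latter combines this with Rice's formula and obtains a faster rate for smooth, centered, stationary processes.

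The telescoping argument for the adaptive algorithm is the familiar diminishing-returns property of greedy covering, as in [Nemhauser et al., 1978]. Our contribution is to show that these elementary tools suffice for the full result.

## 3 Safety Cost Functions with GPs

We use the model of [Zimmer et al., 2020]. The cost function $g$ is a Gaussian process (GP) with prior kernel
$$k(\boldsymbol x,\boldsymbol x')=\lambda_g^2\exp\big(-\tfrac12|\boldsymbol\Lambda_g(\boldsymbol x-\boldsymbol x')|^2\big),$$
conditioned on finitely many observations with Gaussian noise. A path is a continuous, piecewise continuously differentiable map $h:T=[t_1,t_2]\to\mathbb R^d$ with finitely many pieces. The location $t$ is safe if $z_t:=g(h(t))$ is positive.

Thus, $(z_t)_{t\in T}$ is a GP with continuous mean and covariance. We write $\mu_t$ and $\sigma_t$ for the mean and standard deviation of $z_t$, and $\bar\mu$ and $\bar\sigma$ for their maxima over $T$. For a random variable $v$, let $\|v\|=(\mathbb E v^2)^{1/2}$.

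## 4 Discretization of a Continuous Path

### 4.1 Problem Statement

Let $t_1,\dots,t_m\in T$ be the discretization points, the first two being the ends of $T$. Define
$$S_m=\{z_{t_1}>0,\dots,z_{t_m}>0\},\qquad \xi_m=P(S_m),$$
$$r_m(t)=P(\{z_t\le0\}\cap S_m),\qquad R_m=\sup_{t\in T}r_m(t).$$
The *risk* $r_m(t)$ is the product $P(z_t\le 0\mid S_m)\,\xi_m$ of [Zimmer et al., 2020]. The task is to bound $R_m$. Note that $r_m(t_i)=0$ for all $i\le m$.

### 4.2 The Algorithm

A step is *adaptive* if the new point $t_{m+1}$ maximizes $r_m$. The algorithm of [Zimmer et al., 2020] starts at $m=2$ and makes adaptive steps until $R_m<\epsilon$. To secure their rate, the authors suggest a *mixed* variant in which every $m_{\rm mix}$-th point follows an equidistant placement.

## 5 Theoretical Results

### 5.1 Termination of the adaptive algorithm

We begin with a bound that uses neither Gaussianity nor smoothness.

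**Theorem 1 (Adaptive steps).** *If $k$ of the points $t_3,\dots,t_m$ were chosen adaptively, then*
$$R_m\le\frac{\xi_2}{k+1}.$$

The unmodified algorithm therefore satisfies $R_m\le1/(m-1)$ and stops with at most $\lfloor1/\epsilon\rfloor+2$ points. No equidistant points need to be mixed in.

### 5.2 A Lipschitz bound that yields the step size

We now allow arbitrary discretization points.

**Definition 1.** For $t\in T$, let $t_-\le t\le t_+$ be the nearest of $t_1,\dots,t_m$ on either side, and let $\Delta_m=\max_t(t_+-t_-)$.

**Definition 2.** Let $\mu_{t|s}(y)$ and $\sigma_{t|s}$ be the mean and standard deviation of $z_t$ given $z_s=y$. If $\sigma_s=0$, the conditioning is void and these are $\mu_t$ and $\sigma_t$. Let $L_0$ and $L_2$ be Lipschitz constants of $t\mapsto\mu_{t|s}(0)$ and $t\mapsto\sigma_{t|s}$, valid for all $s\in T$. Put $L=L_0+L_2$.

The existence of these constants is part of the setting of [Zimmer et al., 2020]. Appendix B.1 shows that the rate does not depend on it.

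**Assumption 1.** There is a $\beta>0$ with $\mu_t^2+\sigma_t^2\ge\beta^2$ for all $t\in T$.

The original assumption gives $|\mu_t|>\beta$ or $\sigma_t>\beta$ at every $t$, so it implies ours with the same $\beta$.

**Lemma 1 (Lipschitz risk).** *Under Assumption 1, $r_m$ is Lipschitz with constant $K=L/(\sqrt{2\pi}\beta)$. Consequently,*
$$r_m(t)\le\frac{L\,(t_+-t_-)}{2\sqrt{2\pi}\,\beta}\qquad\text{for all }t\in T.\tag{1}$$

Eq. (1) contains the original theorem. To state that theorem, we need its parameters.

**Definition 3.** Let $\epsilon_1,\epsilon_2,\epsilon_4>0$ satisfy $\epsilon_1+\epsilon_2+2\epsilon_4\le\epsilon$. With $W$ standard normal, define $\alpha$, $\delta$ and $\gamma$ by
$$P(|W|\le\alpha)=1-\epsilon_1,\qquad\delta=\frac{\epsilon_2}{2}\sqrt{2\pi}\,\beta,\qquad\gamma=\sqrt2\,\bar\sigma\log\frac1{\epsilon_4}+\bar\mu .$$

In [Zimmer et al., 2020], the Lipschitz constant of $t\mapsto\mu_{t|s}(y)$ depends linearly on the conditioning value $y$ and enters the theorem as $L_1\gamma$. Accordingly, we take $L_1\gamma$ to be a bound on this constant for $0<y\le\gamma$ (see also Appendix B.3). If $\gamma>0$, letting $y\to0$ shows that we may choose $L_0=L_1\gamma$.

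**Theorem 2 (Step size, [Zimmer et al., 2020]).** *Under Assumption 1, $r_m(t)<\epsilon$ whenever*
$$t_+-t_-<\frac{\delta}{L_1\gamma+\alpha L_2}.\tag{2}$$
*In particular, $R_m<\epsilon$ if every gap satisfies Eq. (2).*

Outside the degenerate cases $\epsilon>1$ and $\gamma\le0$, the proof gives $\epsilon/4$ in place of $\epsilon$.

### 5.3 The resulting convergence rate

The constant in Eq. (1) does not depend on $\epsilon$, so the rate can be read off directly.

**Theorem 3 (Rate).** *Under Assumption 1, $R_m=\mathcal O(\Delta_m)$ for arbitrary designs. Moreover, $R_m=\mathcal O(1/m)$ for every design with $\Delta_m=\mathcal O(1/m)$, for the adaptive algorithm and for its mixed variant.*

This includes the rate $\mathcal O(m^{-1/(1+\kappa)})$ of [Zimmer et al., 2020] and extends it to $\kappa=0$.

## 6 Conclusion

The discretization guarantee follows from a bound on the slope of a function that vanishes at the discretization points. For adaptively chosen points, the rate already follows by adding up the probability that each step removes. As in the original result, these bounds concern one additional point, not the event that the whole path is safe.

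## A Proofs

### A.1 Proof of Theorem 1

The events $S_j$ shrink as $j$ grows, so $\xi_j$ and $R_j$ are nonincreasing. An adaptive step from $j$ to $j+1\le m$ points gives $\xi_j-\xi_{j+1}=r_j(t_{j+1})=R_j\ge R_m$. Summing over the steps yields $R_m\le\xi_m\le\xi_2-kR_m$. ∎

### A.2 Proof of Lemma 1

Fix $s\in T$ and let $F$ be the distribution function of $z_s$. If $\sigma_s>0$, then
$$F'(0)^{-2}=2\pi\sigma_s^2\,e^{\mu_s^2/\sigma_s^2}\ge2\pi(\sigma_s^2+\mu_s^2)\ge2\pi\beta^2 .$$
If $\sigma_s=0$, then $\mu_s\ne0$ and $F$ is constant near $0$. In both cases $F'(0)\le1/(\sqrt{2\pi}\beta)$. Since $F$ is bounded, and smooth near $0$, there is a $c=c(s)$ with $|F(x)-F(0)|\le F'(0)|x|+cx^2$ for all $x\in\mathbb R$.

Regress $z_t$ on $z_s$:
$$z_t=b_tz_s+v_t,\qquad b_t=\operatorname{Cov}(z_t,z_s)/\sigma_s^2\quad(b_t=1\text{ if }\sigma_s=0).$$
Then $b_t\to1$ as $t\to s$, and $v_t$ is independent of $z_s$. The residual $v_t$ has mean $\mu_{t|s}(0)-\mu_{s|s}(0)$ and standard deviation $\sigma_{t|s}$, where $\sigma_{s|s}=0$. Hence $\|v_t\|\le L|t-s|$.

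For $t$ near $s$ we have $b_t>0$, so $z_t\le0$ means $z_s\le-v_t/b_t$. With $\triangle$ denoting symmetric difference, conditioning on $v_t$ gives
$$\begin{aligned}|r_m(t)-r_m(s)|&\le P\big(\{z_s\le-v_t/b_t\}\,\triangle\,\{z_s\le0\}\big)\\&=\mathbb E\,\big|F(-v_t/b_t)-F(0)\big|\;\le\;F'(0)\frac{\|v_t\|}{b_t}+c\,\frac{\|v_t\|^2}{b_t^2}.\end{aligned}\tag{3}$$
The right side is at most $(K+o(1))|t-s|$ as $t\to s$.

This holds at every $s$, so $r_m$ is continuous and, by the mean value inequality, $K$-Lipschitz. (Explicitly, for $a<a'$ and $K'>K$, the largest $s\in[a,a']$ with $|r_m(s)-r_m(a)|\le K'(s-a)$ must be $a'$, since otherwise the local bound at $s$ would give a larger one.) Finally, $r_m$ vanishes at $t_-$ and $t_+$, and one of them lies within $(t_+-t_-)/2$ of $t$. This gives Eq. (1). ∎

### A.3 Proof of Theorem 2

The case $\epsilon>1$ is trivial, and for $\gamma\le0$ the claim holds for every design (Appendix B.2). So let $\epsilon\le1$, $\gamma>0$ and $L=L_1\gamma+L_2$.

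The standard normal density is below $1/2$, so $1-\epsilon_1\le\alpha$. Also, $\epsilon_2\le\epsilon-\epsilon_1\le(1-\epsilon_1)\epsilon$. Therefore Eq. (2) implies
$$(1-\epsilon_1)\,L\,(t_+-t_-)\le(L_1\gamma+\alpha L_2)(t_+-t_-)<\delta\le(1-\epsilon_1)\,\frac\epsilon2\sqrt{2\pi}\,\beta .$$
Cancel $1-\epsilon_1$ and insert the result into Eq. (1) to obtain $r_m(t)<\epsilon/4$. ∎

### A.4 Proof of Theorem 3

Eq. (1) gives $R_m\le K\Delta_m/2$. This covers all designs with $\Delta_m=\mathcal O(1/m)$, including the equidistant one. The adaptive algorithm and its mixed variant with $m_{\rm mix}\ge2$ choose a fixed positive fraction of their points adaptively, so Theorem 1 applies. ∎

## B Remarks on the Constants

### B.1 A constant that is always finite

In the model of Section 3, $h$ and $\mu_t$ are Lipschitz on $T$. Conditioning on the data does not increase variances, so $\operatorname{Var}(z_t-z_s)\le\lambda_g^2|\boldsymbol\Lambda_g(h(t)-h(s))|^2$. Hence $\|z_t-z_s\|\le C|t-s|$ for some finite $C$.

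Lemma 1 also holds with $3C$ in place of $L$. To see this, let $\sigma_s>0$ and $u=\mu_s/\sigma_s$. We have $v_t=(z_t-z_s)-(b_t-1)z_s$, and $|b_t-1|\le C|t-s|/\sigma_s$ by the Cauchy–Schwarz inequality. Since $\|z_s\|=\sigma_s\sqrt{1+u^2}\ge\beta$,
$$\|v_t\|\le C\big(1+\sqrt{1+u^2}\big)|t-s|,\qquad F'(0)\le\frac{\sqrt{1+u^2}\;e^{-u^2/2}}{\sqrt{2\pi}\,\beta}.$$
The product is at most $3C|t-s|/(\sqrt{2\pi}\beta)$, because $\sqrt{1+u^2}\le e^{u^2/2}$ and $1+u^2\le2e^{u^2/2}$. If $\sigma_s=0$, then $F'(0)=0$ and $\|v_t\|\le C|t-s|$. In both cases the proof continues from Eq. (3) as before. Thus Theorem 3 needs only Assumption 1, even for noise-free observations.

### B.2 The case $\gamma\le0$

Let $\epsilon\le1$ and $\gamma\le0$, and write $z_{t_1}=\mu_{t_1}+\sigma_{t_1}W$. Then $z_{t_1}>0$ forces $W>\sqrt2\log(1/\epsilon_4)$. Markov's inequality for $e^{W/\sqrt2}$ gives $R_m\le P(z_{t_1}>0)\le e^{1/4}\epsilon_4<\epsilon$.

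### B.3 The meaning of $L_1$

One might instead read $L_1$ itself, rather than $L_1\gamma$, as the Lipschitz constant for $0<y\le\gamma$. For $\gamma\ge1$, the product $L_1\gamma$ is then also such a constant, and Appendix A.3 applies unchanged. For small $\gamma$, this reading would make the statement false, as the following example shows.

Take $k(x,x')=e^{-(x-x')^2/2}$, noise variance $4$, the path $h(t)=t$ on $[0,\Delta]$ and observations at $0$, $\Delta/2$ and $\Delta$. Whatever $\Delta$ and the outputs are, $\sigma_t^2\ge1-3/4$, so $\beta=1/3$ is admissible. So is $L_2=1$, because $|\sigma_{t|s}-\sigma_{t'|s}|\le\operatorname{Var}(z_t-z_{t'})^{1/2}\le|t-t'|$.

Fix $\epsilon<1$ and $\Delta<\delta/\alpha$. The kernel matrix is invertible, so suitable outputs give posterior means $M,-M,M$ at the three inputs. For large $M$ we then have $R_2>\epsilon$. Now multiply $z$ by $\eta>0$. This leaves $R_2$ unchanged, while under the alternative reading the right side of Eq. (2) becomes $\delta/(\eta L_1\gamma+\alpha)$, which exceeds $\Delta$ for small $\eta$.
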